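\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{remark}{Remark}

\begin{document}

\title{Elementary Proofs for Minimum-Time Consensus of Double Integrators with a Fuel Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note considers $N$ identical double integrator agents on a line, with inputs bounded by one and the same fuel budget $\beta>0$ for each agent. Rautela, Patil, Mulla and Kar found the initial conditions from which consensus is possible, and showed that the \emph{minimum time} to consensus is the largest of the minimum times of the triplets of agents. We give short, self-contained proofs of both results. The first is obtained by bringing the agents to rest in a moving frame, and needs no attainable sets. The second follows from one integral inequality and an exchange between two pairs of agents. Whenever consensus is possible, the same argument shows that the minimum time is attained at a unique consensus point, and it gives the time of a triplet from linear and quadratic equations. The maximum principle, Helly's theorem and Gr\"obner bases are not used. A known example with $12$ agents is solved exactly, and its reported minimum time is corrected.
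\end{abstract}

\begin{IEEEkeywords}
Consensus, Constrained control, Double integrator, Time-optimal control.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{greement} on a common state is a basic task for a group of vehicles. When the inputs are bounded, it is natural to ask how soon this task can be completed. For first order agents, the question leads to smallest enclosing shapes \cite{NB}, and for linear agents it has been posed as a min-max problem \cite{HC}. For double integrators with unlimited fuel, the optimal consensus point was computed from attainable sets in \cite{MPC}. A fuel budget adds a prior question, since the agents may be unable to meet at all.

Rautela, Patil, Mulla and Kar \cite{RPMK} answered both questions for double integrators. Their Theorem~1 is a necessary and sufficient condition for consensus. Its proof starts from the form of fuel optimal inputs, constructs four arcs, and identifies their union with the boundary of the attainable set by comparing simple closed curves. Their Theorem~2 reduces the minimum time to triplets of agents. That reduction is a short deduction from Helly's theorem \cite{Helly}, but it presupposes that the minima are attained, and the uniqueness needed to recover the consensus point is stated without proof. The time of a triplet is then found by sorting $64$ combinations of arcs and treating the $18$ that remain by Gr\"obner basis elimination. We know of no other proofs of these two theorems.

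Here the boundary of the attainable set is never constructed. The note has three parts: 1) we prove the condition for consensus directly from the equations of motion (Theorem~\ref{thm:feas}); 2) assuming only that consensus is possible, we obtain the reduction to triplets, the attainment of the minimum and the uniqueness of the consensus point from one argument (Theorem~\ref{thm:triplet}); 3) we read off the closed form for a triplet from that argument (Proposition~\ref{prop:closed}). No result from the literature is assumed.

Several ingredients are borrowed. The coasting argument, the extremal inputs, the comparison of position intervals at a fixed velocity, and formula \eqref{eq:critical} are all in \cite{RPMK}. For unlimited fuel, Lemma~\ref{lem:set} is well known; see, e.g., \cite[Lemma~1]{Shi}. The estimate \eqref{eq:steff} is a special case of Steffensen's inequality \cite{Stef}. The principle that a few active constraints determine an optimum is standard in quasiconvex programming \cite{Epp}, and our exchange step is of the kind used in elementary proofs of Helly's theorem in the plane.

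\section{Problem Formulation and Preliminaries}

\subsection{Problem Formulation}
The agents $a_1,\dots,a_N$ obey
\begin{equation}\label{eq:dyn}
\ddot x_i=u_i,\qquad x_i(0)=p_i,\qquad \dot x_i(0)=v_i .
\end{equation}
Fix $\beta>0$. A measurable input $u$ is \emph{admissible} on $[0,t]$ if $|u|\le1$ a.e.\ and its fuel $\int_0^t|u|\,ds$ is at most $\beta$. Such an input changes the velocity by at most $\min(s,\beta)$ during $[0,s]$.

\begin{definition}
A non-empty group $S$ of agents can \emph{meet} at time $t\ge0$ in the state $(x,v)$ if each of its agents has an admissible input giving $(x_i(t),\dot x_i(t))=(x,v)$. The pair $(t,v)$ is then called \emph{feasible} for $S$. \emph{Consensus is possible} if all $N$ agents can meet at some time.
\end{definition}

Agents that have met stay together under the zero input, which costs no fuel. Hence meeting is the same as finite-time consensus in the sense of \cite{RPMK}. (We allow $t=0$, which occurs only for equal initial states.) This \emph{coasting} also shows that if $(t,v)$ is feasible, then so is $(t',v)$ for every $t'\ge t$.

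\begin{prob}
Decide whether consensus is possible. If it is, find the least time $\bar t_f$ at which all agents can meet, the state $\bar{\mathbf x}$ in which they do so, and inputs that achieve it.
\end{prob}

\subsection{Attainable Set Inequalities}
This subsection is needed only for Section~\ref{sec:time}. With $b:=\min(t,\beta)$, let
\[
\phi(t):=\frac{bt}{2}-\frac{b^2}{4},\qquad h_i:=\phi(t)-\frac{(v-v_i)^2}{4},
\]
\[
z_i:=x-p_i-\frac{(v+v_i)t}{2}.
\]
Thus $4\phi(t)$ equals $t^2$ for $t\le\beta$ and $2\beta t-\beta^2$ for $t\ge\beta$.

\begin{lemma}\label{lem:set}
Agent $a_i$ can attain $(x,v)$ at time $t\ge 0$ if and only if $|v-v_i|\le\beta$ and $|z_i|\le h_i$.
\end{lemma}
\begin{proof}
Put $\delta:=v-v_i$. Integrating \eqref{eq:dyn}, an input $u$ leads to $(x,v)$ exactly when
\[
\int_0^t u(s)\,ds=\delta,\qquad \int_0^t\Big(\frac t2-s\Big)u(s)\,ds=z_i .
\]
Reversing the input in time preserves $\delta$ and changes the sign of $z_i$. If $0\le f\le1$, then $G(s):=\int_0^sf\le s$, so
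\begin{equation}\label{eq:steff}
\int_0^t sf(s)\,ds\ \ge\ \int_0^tGG'\,ds=\frac12\Big(\int_0^tf\,ds\Big)^2 .
\end{equation}
Let $u$ be admissible with fuel $F$, so that $|\delta|\le F\le b$. Its positive and negative parts $u_\pm$ have integrals $(F\pm\delta)/2$. Applying \eqref{eq:steff} to $u_+(s)$ and $u_-(t-s)$ gives
\begin{align*}
z_i&=\int_0^t\Big(\frac t2-s\Big)\big(u_+(s)+u_-(t-s)\big)\,ds\\
&\le\frac{Ft}{2}-\frac{F^2+\delta^2}{4}\ \le\ h_i ,
\end{align*}
since $Ft/2-F^2/4$ increases on $[0,t]$. Reversal gives $-z_i\le h_i$.

Conversely, $|\delta|\le\beta$ and $h_i\ge0$ imply $|\delta|\le b$. Let $u^*$ be $+1$ for the first $(b+\delta)/2$ units of time, $-1$ for the last $(b-\delta)/2$, and $0$ in between. It is admissible, changes the velocity by $\delta$, and gives equality in both estimates above. Hence the admissible inputs
\begin{equation}\label{eq:input}
\lambda u^*(s)+(1-\lambda)u^*(t-s),\qquad 0\le\lambda\le1,
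\end{equation}
give all the values $z_i=(2\lambda-1)h_i$ in $[-h_i,h_i]$.
\end{proof}

The condition $|z_i|\le h_i$ reads $\ell_i\le x\le r_i$, where $\ell_i$ and $r_i$ are $p_i+(v+v_i)t/2\mp h_i$. For an ordered pair $(i,j)$, with $i=j$ allowed, let
\[
m_{ij}:=\frac{v_i+v_j}{2},\quad d_{ij}:=v_i-v_j,\quad e_{ij}:=2(p_i-p_j)+\frac{d_{ij}^2}{4}.
\]
Completing the square in $g_{ij}:=2(\ell_i-r_j)$ gives
\begin{equation}\label{eq:g}
g_{ij}(t,v)=(v-m_{ij})^2+d_{ij}t+e_{ij}-4\phi(t).
\end{equation}
A common position exists exactly when $\max_i\ell_i\le\min_jr_j$. Therefore $(t,v)$ is feasible for $S$ if and only if
\begin{equation}\label{eq:test}
|v-v_i|\le\beta\ \text{ and }\ g_{ij}(t,v)\le0\quad\text{for all }i,j\in S .
\end{equation}

\section{Consensus Region}
Let $v_{\max}$ and $v_{\min}$ be the largest and smallest initial velocities, and let $P$ and $Q$ be the sets of agents that have them, respectively. Put $p_P:=\max_{i\in P}p_i$ and $p_Q:=\min_{j\in Q}p_j$. The following is Theorem~1 of \cite{RPMK}.

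\begin{theorem}\label{thm:feas}
The agents \eqref{eq:dyn} can reach consensus exactly in the following two cases:
\begin{enumerate}
\item[(i)] $v_{\max}-v_{\min}<2\beta$;
\item[(ii)] $v_{\max}-v_{\min}=2\beta$ and $p_Q-p_P\ge\beta^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose the agents meet at time $t$. Choose $i\in P$ and $j\in Q$ with $p_i=p_P$ and $p_j=p_Q$. The gap $y:=x_i-x_j$ satisfies
\[
\dot y(s)\ge v_{\max}-v_{\min}-2\min(s,\beta),\qquad 0\le s\le t .
\]
As $\dot y(t)=0$, we get $v_{\max}-v_{\min}\le2\beta$. If equality holds, then $\dot y(s)\ge2\max(\beta-s,0)$. This forces $t\ge\beta$, and integration gives $0=y(t)\ge p_P-p_Q+\beta^2$.

Conversely, assume (i) or (ii). Replace each $x_i(s)$ by $x_i(s)-cs$, where $c:=(v_{\max}+v_{\min})/2$. The dynamics and the initial positions are unchanged, and now $v_{\max}=-v_{\min}\le\beta$. An agent at rest can wait at no cost, so it suffices to find one point at which every agent can stop.
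\begin{itemize}
\item If $|v_i|<\beta$, the agent brakes to rest with fuel to spare. A short push, a coast and an equally short braking then take it to rest at any point.
\item If $v_i=\pm\beta$, the agent coasts as long as it likes and then brakes for time $\beta$. It can stop at any point of $[p_i+\beta^2/2,\infty)$ if $v_i=\beta$, and of $(-\infty,p_i-\beta^2/2]$ if $v_i=-\beta$.
\end{itemize}
Under (i) every point will do. Under (ii) the point $p_P+\beta^2/2$ will do.
\end{proof}

\begin{remark}
Under (i), the same construction works for every $c\in[v_{\max}-\beta,\,v_{\min}+\beta]$, because the half-lines that occur all point the same way. So this interval is exactly the set of consensus velocities, which contains \cite[Lemma~9]{RPMK}.
\end{remark}

\section{Minimum Time Consensus}\label{sec:time}
By \eqref{eq:g}, at a fixed time each pair confines $v$ to an interval centred at $m_{ij}$. At the minimum time, the velocity will be held in place from both sides.

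\begin{definition}
Let $(\bar t,\bar v)$ be feasible for $S$. A pair $(i,j)$ in $S$ is \emph{tight} if $g_{ij}(\bar t,\bar v)=0$. A tight pair \emph{blocks from above} if $m_{ij}\le\bar v$, and \emph{from below} if $m_{ij}\ge\bar v$. An agent $k\in S$ blocks from above if $\bar v=v_k+\beta$, and from below if $\bar v=v_k-\beta$.
\end{definition}

Every tight pair blocks from at least one side. By \eqref{eq:g} and \eqref{eq:test}, a block from above excludes all $v>\bar v$ at time $\bar t$, and a block from below excludes all $v<\bar v$.

\begin{lemma}\label{lem:cert}
Let $(\bar t,\bar v)$ be feasible for $S$. Suppose that $S$ contains blocks from both sides, and a tight pair $(i,j)$ with $d_{ij}<2\beta$. Then $S$ cannot meet before $\bar t$, and at time $\bar t$ it can meet only in the state $(\ell_i(\bar t,\bar v),\bar v)$.
\end{lemma}
\begin{proof}
Let $(t,v)$ be feasible with $t\le\bar t$. By coasting, $(\bar t,v)$ is feasible, so the blocks give $v=\bar v$. Since $a_i$ and $a_j$ can meet at time $t$, we have $d_{ij}\le2t$. Hence $\partial_sg_{ij}(s,\bar v)=d_{ij}-2\min(s,\beta)<0$ for $s>t$. As $g_{ij}(t,\bar v)\le0=g_{ij}(\bar t,\bar v)$, it follows that $t=\bar t$. The position lies between $\ell_i$ and $r_j$, which are equal.
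\end{proof}

\begin{lemma}\label{lem:three}
If a group can meet, then it has a feasible $(\bar t,\bar v)$ at which at most three of its agents already satisfy the hypotheses of Lemma~\ref{lem:cert}.
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:feas}, the group satisfies (i) or (ii).

\emph{Case (i).} Here every $d_{ij}<2\beta$. The set \eqref{eq:test} is non-empty, closed, and bounded in $v$, so it has a point $(\bar t,\bar v)$ with least time. No $v$ within the velocity bounds of \eqref{eq:test} makes all $g_{ij}(\bar t,v)$ negative. Indeed, this would require $\bar t>0$, as $g_{ii}(0,v)\ge0$, and the time could then be lowered. In particular, there is a tight pair $(i,j)$. Moreover, both sides are blocked: a small move of $\bar v$ towards an unblocked side would respect the velocity bounds and, by \eqref{eq:g}, make all the functions $g$ negative.

The pair $(i,j)$ blocks from one side. If an agent $k$ blocks from the other, take $\{i,j,k\}$. Otherwise a tight pair $(k,l)$ does, and
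\[
\ell_i\le r_l=\ell_k\le r_j=\ell_i .
\]
So $(i,l)$ is tight as well. It blocks from some side, and can replace whichever of $(i,j)$ and $(k,l)$ was chosen for that side. The two pairs that remain share an agent.

\emph{Case (ii).} A meeting requires $v=c:=(v_{\max}+v_{\min})/2$ and $t\ge\beta$. Then $g_{ij}(t,c)$ is affine in $t$ with slope $d_{ij}-2\beta$. If $d_{ij}=2\beta$, it equals $2(p_i-p_j+\beta^2)$, which is at most $0$ by (ii). The other pairs satisfy \eqref{eq:test} exactly when $t$ is at least
\begin{equation}\label{eq:critical}
\bar t:=\max_{d_{ij}<2\beta}\frac{(c-m_{ij})^2+e_{ij}+\beta^2}{2\beta-d_{ij}} .
\end{equation}
The choice $i=j\in P$ shows that $\bar t\ge\beta$, so $(\bar t,c)$ is feasible. A maximizing pair is tight and blocks from one side. An agent of $P$ or $Q$ blocks from the other.
\end{proof}

Together, the two lemmas show that every group that can meet has a minimum time, and a unique meeting state at that time. For the triplet $\{a_i,a_j,a_k\}$, with repeated indices allowed, denote them by $\bar t_{ijk}$ and $\bar{\mathbf x}_{ijk}$.

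\subsection{Closed form for a triplet of agents}
A triplet in case (ii) is solved by \eqref{eq:critical}. For case (i), take indices $i,j,k$ in the triplet, not necessarily distinct, and let $(\sigma,\alpha)$ be one of
\begin{equation}\label{eq:lines}
\begin{gathered}
(0,\,m_{ij}),\qquad (0,\,v_k\pm\beta),\\
\Big(1,\ m_{ik}+2\,\frac{p_i-p_k}{d_{ik}}\Big),\quad
\Big(-1,\ m_{jk}-2\,\frac{p_j-p_k}{d_{jk}}\Big),
\end{gathered}
\end{equation}
omitting entries with a zero denominator. Consider the two equations
\begin{subequations}\label{eq:quad}
\begin{align}
(\sigma t+\alpha-m_{ij})^2+d_{ij}t+e_{ij}&=t^2,\label{eq:qa}\\
(\sigma t+\alpha-m_{ij})^2+d_{ij}t+e_{ij}&=2\beta t-\beta^2.\label{eq:qb}
\end{align}
\end{subequations}
Discard any that hold identically. Each root $t\ge0$ of a remaining equation gives a \emph{candidate} $(t,\sigma t+\alpha)$.

\begin{proposition}\label{prop:closed}
For a triplet satisfying (i), the minimum time and the consensus velocity form the earliest candidate that passes the test \eqref{eq:test}. The consensus position is the largest of the three $\ell_i$ there.
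\end{proposition}
\begin{proof}
Candidates that pass the test are feasible, so we need only show that the optimum $(\bar t,\bar v)$ is a candidate. After relabelling, the proof of Lemma~\ref{lem:three} gives a tight pair $(i,j)$ and one of the following.
\begin{itemize}
\item $\bar v=m_{ij}$ or $\bar v=v_k\pm\beta$.
\item $(k,j)$ is tight and $m_{ij}<\bar v<m_{kj}$. Then $\ell_i=\ell_k$.
\item $(i,k)$ is tight and $m_{ij}<\bar v<m_{ik}$. Then $r_j=r_k$.
\end{itemize}
The equalities $\ell_i=\ell_k$ and $r_j=r_k$ are linear in $(\bar t,\bar v)$. Solving them gives $\bar v=\sigma\bar t+\alpha$ with the last two entries of \eqref{eq:lines}. Tightness of $(i,j)$ is then \eqref{eq:qa} or \eqref{eq:qb} at $t=\bar t$.

It remains to see that this equation was not discarded. Since $d_{ij}<2\beta$, \eqref{eq:qb} is never an identity. For \eqref{eq:qa} to be one, we need $(\sigma,\alpha)=(1,v_j)$ or $(-1,v_i)$. But initial velocities differ by at most $2\bar t$. So $\sigma=1$ gives $\bar v<m_{kj}\le v_j+\bar t$, that is, $\alpha<v_j$. Likewise $\sigma=-1$ gives $\bar v>m_{ij}\ge v_i-\bar t$, that is, $\alpha>v_i$.
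\end{proof}

\subsection{Minimum time for $N$ agents}
The next result contains Theorem~2 of \cite{RPMK}, which is stated there under condition (i). It does not depend on Proposition~\ref{prop:closed}.

\begin{theorem}\label{thm:triplet}
Suppose that consensus is possible. Then the minimum time $\bar t_f$ is attained, at a unique consensus point $\bar{\mathbf x}$, and
\[
\bar t_f=\max_{1\le i,j,k\le N}\bar t_{ijk}.
\]
Every maximizing triplet has $\bar{\mathbf x}_{ijk}=\bar{\mathbf x}$.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:cert} and \ref{lem:three}, applied to all $N$ agents, give $\bar t_f$, the unique $\bar{\mathbf x}$, and a triplet that cannot meet before $\bar t_f$. Every triplet can meet in $\bar{\mathbf x}$ at time $\bar t_f$, so the formula holds. For a maximizing triplet, $\bar{\mathbf x}$ is a meeting state at its minimum time, and hence equals $\bar{\mathbf x}_{ijk}$.
\end{proof}

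\subsection{Distributed Computation}
By \eqref{eq:critical} and Proposition~\ref{prop:closed}, a triplet costs a bounded number of arithmetic operations and square roots. Over a connected communication graph, the triplets can therefore be shared among the agents as in \cite[Algorithm~1]{RPMK}. By Theorem~\ref{thm:triplet}, ties between triplets are harmless. Once $\bar t_f$ and $\bar{\mathbf x}$ are known, agent $a_i$ applies \eqref{eq:input} with $\lambda=(1+z_i/h_i)/2$, or with $\lambda=1$ if $h_i=0$. This input is admissible and piecewise constant, although it need not use the least possible fuel.

\section{Example}
We take the twelve agents of \cite[Section~V]{RPMK}, listed in Table~\ref{tab}, with $\beta=50$. Condition (i) holds. For $(i,j,k)=(6,1,2)$, the entry of \eqref{eq:lines} with $\sigma=1$ has $\alpha=-1861/27$, and \eqref{eq:qb} becomes
\[
(t-1996/27)^2=90t-8325 .
\]
Its smaller root gives
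\begin{align*}
\bar t&=3211/27-\sqrt{1060/3}\approx100.129,\\
\bar v&=50-\sqrt{1060/3}\approx31.203,
\end{align*}
with position $\ell_6=\ell_2=r_1\approx3196.97$. All agents have $|\bar v-v_i|\le\beta$, and Table~\ref{tab} shows that $|z_i|\le h_i$. So $(\bar t,\bar v)$ is feasible. The pairs $(6,1)$ and $(2,1)$ are tight, and $m_{61}=5<\bar v<32=m_{21}$. By Lemma~\ref{lem:cert}, $\bar t_f=\bar t$, and the deciding triplet is $\{a_1,a_2,a_6\}$.

The time reported in \cite{RPMK} is $100.44$, obtained from $\{a_1,a_2,a_3\}$. It is feasible but not minimal. That triplet can already meet at $(t,v)=(901/9,32)$, where the pair $(2,1)$ blocks from both sides, so $\bar t_{123}=901/9\approx100.111$. This correction concerns only the example, and not the two theorems of \cite{RPMK}.

\begin{table}[t]
\caption{Initial states and the test $|z_i|\le h_i$ at the consensus point.}\label{tab}
\centering\footnotesize
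\setlength{\tabcolsep}{3pt}
\begin{tabular}{rrrrr|rrrrr}
\hline
$i$&$p_i$&$v_i$&$z_i$&$h_i$&$i$&$p_i$&$v_i$&$z_i$&$h_i$\\
\hline
1&0&0&1634.8&1634.8&7&0&28&233.0&1875.7\\
2&40&64&$-1609.3$&1609.3&8&1250&25&$-866.8$&1868.6\\
3&$-500$&8&1734.3&1743.6&9&1500&35&$-1617.4$&1874.6\\
4&$-100$&10&1234.2&1765.8&10&600&50&$-1468.4$&1789.9\\
5&600&30&$-467.1$&1877.9&11&1000&36&$-1167.5$&1872.5\\
6&2900&10&$-1765.8$&1765.8&12&$-20$&20&653.5&1846.8\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}
For identical double integrators with bounded inputs and equal fuel budgets, the possibility of consensus comes down to where each agent can stop in a moving frame. When consensus is possible, the minimum time is fixed by two blocks on the common velocity, and these can be chosen to involve at most three agents. The blocks also give the uniqueness of the consensus point, its closed form, and a test of optimality that can be checked by hand. The argument relies on the explicit inequalities of Lemma~\ref{lem:set}; for higher order agents, Helly's theorem remains the natural tool.

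\end{document}
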